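\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{clm}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\epQ}{\widetilde\phi_{Q^*,\eps}}
\newcommand{\epM}{\widetilde\phi_{\mathrm{model},\eps}}
\newcommand{\epB}{\widetilde\phi_{\mathrm{bolt},\eps}}
\newcommand{\epMu}{\widetilde\phi_{\mathrm{mult},\eps}}
\newcommand{\kb}{k_{\mathrm{bolt}}}
\newcommand{\km}{k_{\mathrm{mult}}}

\title{\bf Approximate State Abstraction via One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merging similar states makes a Markov decision process cheaper to solve, at
some cost in the quality of the resulting policy. Abel, Hershkowitz and
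Littman bounded this cost for four notions of similarity. Their proof, like
the shorter ones known for its central case, rests on showing that abstract
and ground $Q$-values are close. We drop that step and treat all four cases
with one telescoping identity, using no induction and no contraction estimate.
Three of the bounds are obtained as stated. The fourth, for Boltzmann
similarity, can fail when the discount factor $\gamma$ is very small. We give
a counterexample and prove a replacement for every $\gamma$. It implies the
stated bound when $\gamma\ge 1/e$ and is never more than $1.6$ times as large.
\end{abstract}

\section{Introduction}

An agent that treats similar situations as the same has a smaller problem to
solve, but it must then act in a world where those situations differ. Abel,
Hershkowitz and Littman~\cite{abel} bound what such an agent loses in a Markov
decision process (MDP). They consider merging states with similar optimal
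$Q$-values, similar models, or similar Boltzmann or multinomial distributions
over optimal $Q$-values.

The point of this paper is that these bounds are easier to reach by comparing
two policies than by comparing two $Q$-functions. The abstract MDP behaves
like the ground MDP with one change: after the agent picks an action, its
state is redrawn from the states merged with it. In that process the abstract
optimal policy does at least as well as the ground optimal policy. Writing
both returns as telescoping sums shows at once that the abstract policy's
first action is nearly optimal in the ground MDP. The same sum turns this into
a bound on lost value, and it also settles the model case.

This route matters most for Boltzmann similarity. There the closeness of
$Q$-values asserted in~\cite{abel} is false, even at $\gamma=0.95$, and our
argument does not need it. For very small $\gamma$ the stated loss bound is
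false as well, so our theorem carries one proviso that the original lacks.

Section~\ref{sec:mdp} gives the identity, Section~\ref{sec:related} discusses
earlier proofs, and Section~\ref{sec:notation} fixes notation. The theorem is
stated and proved in Section~\ref{sec:main}. The counterexamples, which the
proof does not use, are in Section~\ref{sec:examples}.

\section{MDPs and Telescoping Sums}
\label{sec:mdp}

Throughout, an MDP $\langle\cS,\cA,\cT,\cR,\gamma\rangle$ has finitely many
states and actions, transition probabilities $\cT(s,a,s')$, rewards
$\cR(s,a)\in[0,1]$ and discount factor $\gamma\in[0,1)$. A policy
$\pi:\cS\to\cA$ has expected discounted return
$V^\pi(s)\in[0,\frac1{1-\gamma}]$. The \emph{backup} of a function
$u:\cS\to\mathbb R$ is
\[
B_u(s,a)=\cR(s,a)+\gamma\sum_{s'}\cT(s,a,s')\,u(s').
\]
Bellman's equations say that $Q^*=B_{V^*}$ and $V^*(s)=\max_aQ^*(s,a)$, with
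every optimal policy attaining the maximum.

Let $s_0=s,s_1,\dots$ be the states visited by $\pi$. For every $u$,
\begin{equation}
\label{eq:tel}
V^\pi(s)-u(s)=\mathbb E\sum_{t\ge0}\gamma^t
\bigl[B_u(s_t,\pi(s_t))-u(s_t)\bigr].
\end{equation}
Indeed, term $t$ has the same expectation as
$\gamma^t\cR(s_t,\pi(s_t))+\gamma^{t+1}u(s_{t+1})-\gamma^tu(s_t)$, and the
terms in $u$ telescope. We call the bracket in~\eqref{eq:tel} the
\emph{residual}. Taking $u=V^*$ gives
\begin{equation}
\label{eq:gap}
\forall_s\ V^*(s)-Q^*(s,\pi(s))\le D
\quad\Longrightarrow\quad
\forall_s\ V^*(s)-V^\pi(s)\le\frac{D}{1-\gamma}.
\end{equation}

\section{Related Work}
\label{sec:related}

\subsection{Proofs by Value Approximation}

The proof in~\cite{abel} treats similar $Q$-values by two inductions, one of
them over a family of non-Markovian processes, and reduces the other three
cases to that one. The shortest earlier proofs we know for that case are the
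contraction arguments of Hutter~\cite[Theorem~7 and Lemma~8]{hutter} and
Jiang~\cite{jiang}. Hutter has the same constant as~\cite{abel}. He writes
abstract backups as averages of ground backups, bounds a difference of maxima,
solves a recursive inequality for the largest error in the abstract
$Q$-values, applies that estimate twice to bound the shortfall of the abstract
action, and ends with~\eqref{eq:gap}. We keep the first and last steps and put
a comparison of two policies in place of the middle three.

For that case alone the saving is modest. It is larger for the whole theorem,
because an estimate on all $Q$-values cannot give a Boltzmann bound that is
polynomial in $\frac1{1-\gamma}$ (Section~\ref{sec:far}). For instance,
Ishibashi, Abe and Iwasaki~\cite{ishibashi} reduce Boltzmann similarity to
similarity of $Q$-values in Markov games, and their bound carries a factor
$e^{2/(1-\gamma)}$.

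\subsection{Tools Borrowed}

Identity~\eqref{eq:tel} is standard. It underlies potential-based
shaping~\cite{ng} and the performance difference lemma~\cite{kakade}. Reading
aggregation as redrawing the state is also
standard~\cite{bertsekas,jiang}. Our treatment of model similarity is the
usual Bellman residual argument~\cite{williams}. It saves a factor
$\frac1{1-\gamma}$ over~\cite{abel}, but such improvements are already
known~\cite{ravindran,jiang,taiga}. To our knowledge, what is new is the
one-sided comparison in Claim~\ref{clm:compare}, the Boltzmann bound drawn
from it, and the counterexamples.

\section{Abstraction Notation}
\label{sec:notation}

The first two definitions give the setting of~\cite{abel}.

\begin{defn}[$M_G$, $\phi$, $G$, $\omega$, $M_A$]
Let $M_G=\langle\cS_G,\cA,\cT_G,\cR_G,\gamma\rangle$ be the ground MDP, and
let $\phi$ map $\cS_G$ onto $\cS_A$. Put $G(s_A)=\phi^{-1}(s_A)$ for an
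abstract state and $G(s)=G(\phi(s))$ for a ground state. Fix any weights
$\omega\ge0$ that sum to one on each $G(s_A)$. The abstract MDP
$M_A=\langle\cS_A,\cA,\cT_A,\cR_A,\gamma\rangle$ has
\[
\cR_A(s_A,a)=\sum_{g\in G(s_A)}\omega(g)\cR_G(g,a),\qquad
\cT_A(s_A,a,s_A')=\sum_{g\in G(s_A)}\omega(g)\cT_G(g,a,G(s_A')),
\]
where $\cT_G(g,a,X)$ is the probability of moving into the set $X$.
\end{defn}

\begin{defn}[$\pi_{GA}$, $v$, $\Delta$]
Write $Q_G,V_G$ and $Q_A,V_A$ for the optimal value functions of the two MDPs,
and let $\pi_G^*$ and $\pi_A^*$ be any optimal policies. For $s\in\cS_G$, set
\[
\pi_{GA}(s)=\pi_A^*(\phi(s)),\qquad v(s)=V_A(\phi(s)),\qquad
\Delta(s)=V_G(s)-Q_G(s,\pi_{GA}(s))\ge0 .
\]
The \emph{loss} of the abstraction is $\max_s\,[V_G(s)-V_G^{\pi_{GA}}(s)]$.
\end{defn}

\begin{defn}[$\overline M$]
The \emph{redrawn} MDP $\overline M$ has state space $\cS_G$. When action $a$
is chosen at $s$, a state $g\in G(s)$ is drawn with probability $\omega(g)$,
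and the reward and next state are those of $(g,a)$ in $M_G$. We write
$\overline V^{\pi}$ for its values. With $B_u$ denoting the backup in $M_G$,
the backup in $\overline M$ is
\[
\overline B_u(s,a)=\sum_{g\in G(s)}\omega(g)\,B_u(g,a).
\]
\end{defn}

\section{Approximate State Abstraction}
\label{sec:main}

\subsection{Main Result}

The four types of abstraction are defined in the subsections that follow. The
constants below are those of \cite[Theorem~1]{abel}.

\begin{thm}
\label{thm:main}
An abstraction of type $\epQ$, $\epM$, $\epB$ or $\epMu$ satisfies
\[
\forall_{s\in\cS_G}\quad V_G(s)-V_G^{\pi_{GA}}(s)\le2\eps\eta_f,
\]
where, respectively,
\begin{align*}
\eta_{Q^*}&=\frac1{(1-\gamma)^2},&
\eta_{\mathrm{model}}&=\frac{1+\gamma(|\cS_G|-1)}{(1-\gamma)^3},\\
\eta_{\mathrm{bolt}}&=\frac{\frac{|\cA|}{1-\gamma}+\eps\kb+\kb}{(1-\gamma)^2},&
\eta_{\mathrm{mult}}&=\frac{\frac{|\cA|}{1-\gamma}+\km}{(1-\gamma)^2},
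\end{align*}
provided in the Boltzmann case that $\gamma\ge1/e$ or $\kb\ge3|\cA|$. Without
the proviso, the Boltzmann bound holds after multiplication by
$\frac e{e-1}<1.6$.
\end{thm}

The hypothesis on $\kb$ stays true when $\kb$ is increased. So if the original
statement is read as holding for \emph{some} admissible $\kb$, we recover it
for every $\gamma$. If it is read as holding for \emph{every} admissible
$\kb$, it is false without a proviso (Section~\ref{sec:false}).

\subsection{Optimal Q Function: $\epQ$}

\begin{defn}[$\epQ$]
The map $\phi$ has this type if $|Q_G(s,a)-Q_G(g,a)|\le\eps$ for all $s$, all
$g\in G(s)$ and all $a$.
\end{defn}

\begin{lma}
\label{lma:Q}
An abstraction of type $\epQ$ has loss at most $2\eps/(1-\gamma)^2$.
\end{lma}

We use two claims, both valid for an arbitrary $\phi$.

\begin{clm}
\label{clm:opt}
We have $\overline B_v(s,a)=Q_A(\phi(s),a)$, and $\pi_{GA}$ is optimal in
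$\overline M$.
\end{clm}

\begin{proof}
The equality is Bellman's equation in $M_A$ with $\cR_A$ and $\cT_A$ written
out. So the residual of $v$ in $\overline M$ is at most $0$ for every action,
and is $0$ for $\pi_{GA}(s)$. By~\eqref{eq:tel},
$\overline V^\pi\le v=\overline V^{\pi_{GA}}$ for every $\pi:\cS_G\to\cA$.
\end{proof}

\begin{clm}
\label{clm:compare}
Let $\alpha,\beta\in\mathbb R$ and $d:\cS_G\to[0,\infty)$. Suppose that for
all $s$ and all $g\in G(s)$,
\[
Q_G(g,\pi_G^*(s))-V_G(s)\ge-\alpha,\qquad
Q_G(g,\pi_{GA}(s))-V_G(s)\le\beta-d(s).
\]
Then $d(s)\le(\alpha+\beta)/(1-\gamma)$ for all $s$.
\end{clm}

\begin{proof}
Averaged over $g$ with weights $\omega$, the two left-hand sides are the
residuals of $V_G$ in $\overline M$ under $\pi_G^*$ and $\pi_{GA}$.
Apply~\eqref{eq:tel} to each policy, keeping the term $-d(s_t)$ only for
$t=0$, and put Claim~\ref{clm:opt} in the middle:
\[
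-\frac{\alpha}{1-\gamma}\ \le\ \overline V^{\pi_G^*}(s)-V_G(s)
\ \le\ \overline V^{\pi_{GA}}(s)-V_G(s)\ \le\ \frac{\beta}{1-\gamma}-d(s).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:Q}]
Claim~\ref{clm:compare} applies with $\alpha=\beta=\eps$ and $d=\Delta$. Hence
$\Delta\le2\eps/(1-\gamma)$, and~\eqref{eq:gap} gives the lemma.
\end{proof}

\subsection{Model Similarity: $\epM$}

\begin{defn}[$\epM$]
The map $\phi$ has this type if, for all $s$, $g\in G(s)$, $a$ and $s_A$,
\[
|\cR_G(s,a)-\cR_G(g,a)|\le\eps,\qquad
|\cT_G(s,a,G(s_A))-\cT_G(g,a,G(s_A))|\le\eps .
\]
\end{defn}

\begin{lma}
\label{lma:model}
An abstraction of type $\epM$ has loss at most
$2\eps(1-\gamma)\eta_{\mathrm{model}}$.
\end{lma}

\begin{proof}
The function $v$ is constant on each $G(s_A)$ and takes values in
$[0,\frac1{1-\gamma}]$. So for $g\in G(s)$,
\[
|B_v(s,a)-B_v(g,a)|\le\delta:=\eps+\frac{\gamma|\cS_G|\eps}{1-\gamma}
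=\eps(1-\gamma)^2\eta_{\mathrm{model}}.
\]
Averaging over $g$ gives $|B_v(s,a)-Q_A(\phi(s),a)|\le\delta$, by
Claim~\ref{clm:opt}. The residual of $v$ in $M_G$ is therefore at most
$\delta$ under $\pi_G^*$ and at least $-\delta$ under $\pi_{GA}$.
By~\eqref{eq:tel}, the loss is at most $2\delta/(1-\gamma)$.
\end{proof}

\subsection{Boltzmann over Optimal Q: $\epB$}

\begin{defn}[$\epB$]
Let $Z(s)=\sum_be^{Q_G(s,b)}$ and $p(s,a)=e^{Q_G(s,a)}/Z(s)$. The map $\phi$
has this type, with constant $\kb\ge0$, if for all $s$, $g\in G(s)$ and $a$,
\[
|p(s,a)-p(g,a)|\le\eps,\qquad |Z(s)-Z(g)|\le\kb\,\eps .
\]
\end{defn}

\begin{lma}
\label{lma:bolt}
For every $\gamma\in[0,1)$, an abstraction of type $\epB$ has loss at most
\[
\frac e{e-1}\cdot\frac{2\eps\,(|\cA|+\kb/|\cA|)}{(1-\gamma)^2}.
\]
\end{lma}

\begin{proof}
Put $x=|\cA|\eps$, $\kappa=\kb\eps/|\cA|$ and
$D=\frac e{e-1}\cdot\frac{2(x+\kappa)}{1-\gamma}$. The asserted bound is
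$D/(1-\gamma)$, which is trivial for $D\ge1$. So assume $D<1$, and hence
$x<1$.

Let $g\in G(s)$ and $p^*=p(s,\pi_G^*(s))\ge1/|\cA|$. For every action $a$,
\[
Q_G(g,a)-V_G(s)=\ln\frac{Z(g)}{Z(s)}+\ln\frac{p(g,a)}{p^*}.
\]
Since $Q_G\ge0$, we have $Z\ge|\cA|$, so the first logarithm lies in
$[-\kappa,\kappa]$. The argument of the second is within $x$ of $p(s,a)/p^*$,
which equals $1$ for $a=\pi_G^*(s)$ and $e^{-\Delta(s)}$ for $a=\pi_{GA}(s)$.
Thus
\begin{align*}
Q_G(g,\pi_G^*(s))-V_G(s)&\ge-\kappa+\ln(1-x),\\
Q_G(g,\pi_{GA}(s))-V_G(s)&\le\kappa+\ln\bigl(e^{-\Delta(s)}+x\bigr)
\le\kappa+\ln(1-x)+\frac{2x-(1-e^{-\Delta(s)})}{1-x},
\end{align*}
where the last step bounds $\ln$ by its tangent at $1-x$. These are the
hypotheses of Claim~\ref{clm:compare}, with $d=(1-e^{-\Delta})/(1-x)$ and
$\alpha+\beta=2\kappa+2x/(1-x)$. Therefore
\[
1-e^{-\Delta(s)}\le\frac{2(x+\kappa)}{1-\gamma}=(1-e^{-1})D\le1-e^{-D},
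\]
the last step by concavity of $1-e^{-y}$ on $[0,1]$. So $\Delta\le D$,
and~\eqref{eq:gap} gives the lemma.
\end{proof}

This implies the Boltzmann part of Theorem~\ref{thm:main}. With one action
there is no loss, so let $|\cA|\ge2$ and $c=\frac e{e-1}<1.6$. Then
$c(|\cA|+\kb/|\cA|)\le c|\cA|+0.8\kb$. The right side is at most
$\frac{|\cA|}{1-\gamma}+\kb$ if $\gamma\ge1/e$, at most $|\cA|+\kb$ if
$\kb\ge3|\cA|$, and at most $c(|\cA|+\kb)$ always.

\subsection{Multinomial over Optimal Q: $\epMu$}

\begin{defn}[$\epMu$]
Now let $Z(s)=\sum_bQ_G(s,b)$, assumed positive so that
$p(s,a)=Q_G(s,a)/Z(s)$ is defined. The map $\phi$ has this type, with constant
$\km\ge0$, if for all $s$, $g\in G(s)$ and $a$,\footnote{The formula
in~\cite{abel} has the same state in both fractions, an evident misprint.}
\[
|p(s,a)-p(g,a)|\le\eps,\qquad|Z(s)-Z(g)|\le\km\,\eps .
\]
\end{defn}

\begin{lma}
\label{lma:mult}
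An abstraction of type $\epMu$ has loss at most $2\eps\eta_{\mathrm{mult}}$.
\end{lma}

\begin{proof}
Since $Q_G=pZ$ with $0\le p\le1$ and $Z\le|\cA|/(1-\gamma)$,
\[
|Q_G(s,a)-Q_G(g,a)|\le|p(s,a)-p(g,a)|\,Z(s)+|Z(s)-Z(g)|
\le\eps\Bigl(\frac{|\cA|}{1-\gamma}+\km\Bigr).
\]
Apply Lemma~\ref{lma:Q} with this tolerance.
\end{proof}

The proof of Theorem~\ref{thm:main} is complete.

\section{Example Domains}
\label{sec:examples}

Both examples use two actions $a,b$ and four states $s_1,s_2,\top,\bot$. The
states $\top$ and $\bot$ are absorbing, with rewards $1$ and $0$, and only
$s_1$ and $s_2$ are merged. Given a target $q\in[0,\frac1{1-\gamma}]$ for an
action at $s_i$, let that action pay $\theta=(1-\gamma)q$ and lead to $\top$
with probability $\theta$ and to $\bot$ otherwise. Its $Q$-value under every
policy is $\theta+\gamma\theta/(1-\gamma)=q$. We may thus prescribe $Q_G$ at
$s_1$ and $s_2$, and $Q_A$ at the merged state is their $\omega$-average.

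\subsection{Close Distributions, Distant Q-Values}
\label{sec:far}

For $3\le N\le e^{1/(1-\gamma)}$, take
\[
e^{Q_G(s_1,\cdot)}=(N-1,\,1),\qquad e^{Q_G(s_2,\cdot)}=(N-2,\,2).
\]
The abstraction has type $\epB$ with $\eps=1/N$ and $\kb=0$. Yet the two
$Q$-values of $b$ differ by $\ln2$, so one of them is at least $\frac12\ln2$
away from the abstract $Q$-value. Any bound $C\eps$ on either discrepancy
therefore needs $C$ exponential in $\frac1{1-\gamma}$. At $\gamma=0.95$ and
$N=10^6$, the last inequality in the proof of \cite[Lemma~3]{abel} would give
$\ln2\le4\cdot10^{-5}$.

\subsection{Failure at Small Discount Factors}
\label{sec:false}

Let $\gamma\le1/50$, $\omega(s_1)=0.01$, $\omega(s_2)=0.99$, and
\[
e^{Q_G(s_1,\cdot)}=(2.7,\,1),\qquad e^{Q_G(s_2,\cdot)}=(1.84,\,1.86).
\]
Both normalizers equal $3.7$, so the abstraction has type $\epB$ with
$\eps=43/185$ and $\kb=0$. The abstract policy must choose $b$, because its
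abstract $Q$-value exceeds that of $a$ by
\[
0.99\ln\tfrac{93}{92}-0.01\ln2.7>\tfrac{0.99}{93}-0.01>0 .
\]
The value lost at $s_1$ is then $\ln2.7>0.99$, whereas
\[
2\eps\eta_{\mathrm{bolt}}=\frac{4\eps}{(1-\gamma)^3}
\le\frac{172/185}{0.98^3}<0.99 .
\]

\section{Conclusion}

One identity, applied to the ground and abstract optimal values, yields loss
bounds for all four types of abstraction. It also shows how little similarity
is needed: Claim~\ref{clm:compare} looks at two actions per state, and at each
from one side only.

One question about constants remains. For $1/50<\gamma<1/e$ and $\kb<3|\cA|$,
we have established the Boltzmann bound of~\cite{abel} only up to the factor
$\frac e{e-1}$. We have not determined the least discount factor from which it
holds exactly.

\end{document}
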